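# Sharp accuracy bounds and the cost of robustness for generalised posteriors with surrogate models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted cross-entropy posteriors limit the influence of surrogate error in Bayesian inverse problems. The available bound on their Hellinger error has a constant that is exponential in the robustness level, and a residual term that diverges for small noise. We show that the exponential constant is unavoidable for a fixed observation. On average over the observation, we replace the bound by a two-sided expansion that holds for arbitrary priors and measurable forward operators. The surrogate error enters with the constant $1/\sqrt2$, and the error of weighting is identified to first order as a posterior standard deviation. For the inverse multi-quadratic weight we obtain matching worst-case upper and lower bounds in the learning rate, threshold, observation dimension and information content. We also determine, up to absolute constants, the best robustness compatible with a prescribed accuracy for five classes of weights.

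## 1 Introduction

Sampling the posterior of a Bayesian inverse problem requires many evaluations of the forward operator, which is therefore often replaced by a surrogate. The resulting Hellinger error has been studied by Stuart and Teckentrup (2018), Sprungk (2020) and Cvetković and Lie (2025). Their results concern a fixed observation, and their constants depend on the evidence.

Generalised Bayesian inference (Bissiri et al., 2016) can limit the effect of a poor surrogate by substituting a robust loss for the negative log-likelihood. Building on Altamirano et al. (2023) and Duran-Martin et al. (2024), Reimann et al. (2026a) use a weighted cross-entropy (WCE) for this purpose. They prove global bias robustness and an upper bound on the Hellinger error. Reimann et al. (2026b) apply that bound to particle filters and inherit its constant. Marusic et al. (2025) give asymptotic results for robust losses summed over many independent observations. To our knowledge, neither the true order of the error of WCE posteriors nor the accuracy attainable at a given level of robustness has been determined.

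**Setup and motivation.** Let $\pi_0$ be a prior on a standard Borel space $T$. Let $\mathcal G,\widetilde{\mathcal G}:T\to\mathbb R^d$ be a measurable forward operator and its surrogate. After whitening the noise, the observation is
$$Y=\mathcal G(\vartheta)+\eta,\qquad \eta\sim\mathcal N(0,\mathrm{Id}_d).$$
We write
$$\mathcal E_\zeta=\|\mathcal G-\widetilde{\mathcal G}\|,\qquad \mathcal E_\eta=\|y-\mathcal G\|,\qquad \mathcal E=\|y-\widetilde{\mathcal G}\|,\qquad \Phi=\tfrac12\mathcal E^2 .$$
For a learning rate $\beta$ and a weight $w(y,\vartheta)$, the regular, surrogate and WCE posteriors are
$$p\propto e^{-\mathcal E_\eta^2/2}\pi_0,\qquad \widetilde p\propto e^{-\Phi}\pi_0,\qquad \widetilde p_\beta\propto e^{-\Psi}\pi_0,\qquad\text{where }\Psi=\beta w^2\Phi .$$
We use $d_{\rm H}^2(\mu_1,\mu_2)=\frac12\int(\sqrt{d\mu_1}-\sqrt{d\mu_2})^2$. For $\beta\in\{1,2\}$, $0<w\le1$ and $w^2\mathcal E^2\le C(w)$, Theorem 3.4 of Reimann et al. (2026a) states that
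$$d_{\rm H}(p,\widetilde p_\beta)\le\sqrt2\,e^{(C(w)-1)/2}\,\big\|\mathcal E_\eta-\sqrt\beta\,w\,\mathcal E\big\|_{L^2(\pi_0)}.\tag{1}$$
It then splits the norm into an aleatoric term $\|(1-\sqrt\beta w)\mathcal E_\eta\|_{L^2(\pi_0)}$ and an epistemic term $\|\sqrt\beta w\mathcal E_\zeta\|_{L^2(\pi_0)}$. Their Corollary 3.6 averages this bound over the observation.

The norm in (1) is at least $\|\mathcal E_\eta\|_{L^2(\pi_0)}-\sqrt{\beta C(w)}$. For a fixed informative problem with noise level $\sigma\to0$, the bound is therefore non-trivial only if $C(w)$ is at least of order $\sigma^{-2}$. The surrogate error is then multiplied by a factor exponential in $\sigma^{-2}$.

**Relevance, contribution and structure.** We measure the information in the data by a number $L$, which grows only like $\log(1/\sigma)$ for Lipschitz surrogates on a bounded finite-dimensional domain. Our contributions are

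- a two-sided expansion of the averaged Hellinger error, whose constants do not depend on the prior, the forward operators, the noise level or the dimension (Theorem 3.5),
- matching worst-case bounds for the inverse multi-quadratic (IMQ) weight, with a sharp threshold at $\beta q^2=2L$ (Theorem 3.8), and
- the optimal trade-off between robustness and accuracy for five classes of weights, with explicit weights attaining it (Theorem 4.1).

Section 2 states the assumptions. Section 3 treats robustness and accuracy, and Section 4 treats weight design and tuning. Section 5 discusses limitations.

## 2 Generalised Bayesian inversion with bounded losses

Throughout, $k$ and $K$ are positive absolute constants that may change between occurrences. Subscripts indicate any further dependence, and $\asymp$ denotes equality up to absolute factors.

### 2.1 Weights and losses

**Assumption 1.** The learning rate satisfies $0<\beta\le2$, the weight takes values in $(0,1]$, and $c:=\sup_{y,\vartheta}\Psi<\infty$.

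We call $c$ the *robustness constant*. It equals $\beta C(w)/2$ for the best $C(w)$ in (1). A weight is *radial* if it is a function of $\Phi$, and we then write $\Psi=\rho(\Phi)$. The IMQ weight $w^2=(1+\mathcal E^2/q^2)^{-1}$ is radial. With $s=q^2/2$, it satisfies
$$\rho(u)=\frac{cu}{s+u},\qquad c=\beta s,\qquad \rho'(u)=\frac{\beta}{(1+u/s)^2}=\beta w^4,\qquad -\rho''(u)=\frac{2\beta s^2}{(s+u)^3}\le\frac4s.\tag{2}$$

We use one identity repeatedly. Suppose $\mu_1$ has density $f_1$ and $\mu_2$ has density proportional to $f_2$. Orthogonal projection in $L^2$ gives, for $d_{\rm H}=d_{\rm H}(\mu_1,\mu_2)$,
$$d_{\rm H}^2\le d_{\rm H}^2(2-d_{\rm H}^2)=\min_{t\in\mathbb R}\int\big(\sqrt{f_1}-t\sqrt{f_2}\big)^2.\tag{3}$$

### 2.2 Information in the surrogate model

Let $P$ be the joint law of $(\vartheta,Y)$ with $\vartheta\sim\pi_0$. Let $\widetilde P$ be the same law with $\widetilde{\mathcal G}$ in place of $\mathcal G$. We define
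$$\widetilde Z(y)=\int e^{-\Phi}d\pi_0,\qquad f=\frac{d\widetilde p}{d\pi_0}=\frac{e^{-\Phi}}{\widetilde Z},\qquad N=\mathbb E_{\widetilde P}\,f(\vartheta,Y)=\mathbb E_{\widetilde P}\int f^2\,d\pi_0 .$$
Thus $N-1$ is the $\chi^2$-information between parameter and observation. It does not involve the true forward operator.

**Assumption 2.** We have $\log N\le L$, where $1\le L<\infty$.

We set $\nu=d/2$ and $h=\min\{\sqrt d,L\}\ge1$.

**Lemma 2.1 (Information bound).** If $\pi_0=\sum_ja_j\pi_j$ is a finite mixture, then $N(\pi_0)\le\sum_jN(\pi_j)$. If $\widetilde{\mathcal G}(T)$ is covered by $M$ Borel sets of diameter at most $r$, then $N\le Me^{r^2}$.

*Proof.* Let $\ell_\vartheta$ be the density of $\mathcal N(\widetilde{\mathcal G}(\vartheta),\mathrm{Id})$. Then
$$N=\int\frac{\int\ell_\vartheta(y)^2\,\pi_0(d\vartheta)}{\int\ell_\vartheta(y)\,\pi_0(d\vartheta)}\,dy .$$
For the first claim, split the numerator into its components and keep only the matching component in each denominator. For the second, make the covering disjoint and condition on its cells. On each cell, apply Jensen's inequality to the denominator and use $\int\ell_\vartheta^2/\ell_{\vartheta'}\,dy=\exp\|\widetilde{\mathcal G}(\vartheta)-\widetilde{\mathcal G}(\vartheta')\|^2$. ∎

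For example, let $T$ lie in the unit ball of $\mathbb R^{d_\vartheta}$ and let the whitened surrogate be $(\Lambda/\sigma)$-Lipschitz. Then $L=1+d_\vartheta\log(1+4\Lambda/\sigma)$ is admissible.

## 3 Theoretical properties

We first relate the robustness constant to the information $L$. We then study accuracy for a fixed observation and on average, and finally prove matching lower bounds. The averaged errors are
$$R^2=\mathbb E_P\,d_{\rm H}^2(p,\widetilde p_\beta),\qquad R_0^2=\mathbb E_{\widetilde P}\,d_{\rm H}^2(\widetilde p,\widetilde p_\beta).$$
They coincide for an exact surrogate. Every example below can be realised with the uniform prior on $[0,1]$, since any law on $\mathbb R^d$ is a measurable image of that prior.

### 3.1 Global bias robustness

The constant $c$ controls the posterior influence function (PIF) used by Reimann et al. (2026a). For a data distribution $\widetilde\pi$, let $\mu\propto e^{-\mathbb E_{\widetilde\pi}\Psi}\pi_0$. Contaminating $\widetilde\pi$ at $y$ perturbs the loss in the direction $H=\Psi(y,\cdot)-\mathbb E_{\widetilde\pi}\Psi$, and $|H|\le c$. Differentiating the density of $\mu$ gives
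$$|\mathrm{PIF}|=|H-\mathbb E_\mu H|\,\mu\le2c\,\mu .$$
A small $c$ is therefore desirable. The next lemma shows that $c$ must nevertheless exceed $L$.

**Lemma 3.1 (Necessary robustness constant).** Fix $d$, $L\ge1$ and $c$. There is a sequence of problems satisfying Assumption 2 along which, for any weights with robustness constant at most $c$,
$$\liminf R_0^2\ge\tfrac18\min\{1,e^{L-c}\}.$$

*Proof.* Split $T$ into $M=\lfloor e^L\rfloor$ cells $T_j$ of equal mass and put $\widetilde{\mathcal G}=jre_1$ on $T_j$. Lemma 2.1 gives $N\le M$. Since $0\le\Psi\le c$, we have $\widetilde p_\beta(T_j)\le(1+z)^{-1}$ with $z=(M-1)e^{-c}\ge e^{L-c}/3$. Moreover,
$$1-d_{\rm H}^2(\widetilde p,\widetilde p_\beta)\le\widetilde p_\beta(T_j)^{1/2}+\big(1-\widetilde p(T_j)\big)^{1/2}.$$
As $r\to\infty$, the mass that $\widetilde p$ gives to the true cell tends to one in probability. Hence $\liminf R_0^2\ge1-(1+z)^{-1/2}\ge z/(2+2z)$, which gives the claim. ∎

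### 3.2 Posterior consistency and accuracy

We begin with a fixed observation. For a radial weight, write $g(u)=u-\rho(u)$, so that $\widetilde p_\beta\propto e^{g(\Phi)}\widetilde p$.

**Proposition 3.2 (Fixed observation).** Let Assumption 1 hold and fix $y\in\mathbb R^d$.

(a) With $d_{\rm H}=d_{\rm H}(p,\widetilde p_\beta)$,
$$d_{\rm H}\le d_{\rm H}\sqrt{2-d_{\rm H}^2}\le\frac{e^{c/2}}{\sqrt{2e}}\,\big\|\mathcal E_\eta-\sqrt\beta\,w\,\mathcal E\big\|_{L^2(\pi_0)}.$$
The constant in the second inequality is optimal for every $c\ge1$.

(b) Let the weight be radial with $\rho\in C^1$ and $0\le\rho'\le2$. For $v>0$, let $m_v$ be the supremum of $|\rho'(u)-1|$ over all $u\ge0$ with $|u+\log\widetilde Z|\le v$. Then
$$d_{\rm H}(p,\widetilde p_\beta)\le d_{\rm H}(p,\widetilde p)+v\,m_v+\Big(2e^{1-v}\int f^2\,d\pi_0\Big)^{1/2}.$$

*Proof.* (a) Apply (3) with $\mu_1=\widetilde p_\beta$ and $\mu_2=p$. The normalising constant of $\widetilde p_\beta$ is at least $e^{-c}$, and $x\mapsto e^{-x^2/4}$ has Lipschitz constant $(2e)^{-1/2}$. This proves the bound.

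For optimality take $\Psi=\min\{\beta\Phi,c\}$. Choose the operators so that $(\sqrt\beta w\mathcal E,\mathcal E_\eta)$ equals $(\sqrt2,\sqrt2+\iota)$ on a set of mass $\tau$, and equals $(\sqrt{2c},\sqrt{2c})$ elsewhere. The minimum in (3) is then
$$\tau e^c\big(e^{-1/2}-e^{-(\sqrt2+\iota)^2/4}\big)^2+O(\tau^2).$$
The squared norm is $\tau\iota^2$. Let $\tau\to0$ and then $\iota\to0$.

(b) We may assume $vm_v\le1$. Put $V=\Phi+\log\widetilde Z=-\log f$ and $D=g(\Phi)-g(-\log\widetilde Z)$. Then $|D|\le vm_v+(|V|-v)_+$, so
$$(1-e^{D/2})^2\le(vm_v)^2+e^{1+|V|-v}.$$
Also $\int e^{|V|}d\widetilde p\le1+\int f^2d\pi_0\le2\int f^2d\pi_0$. Now apply (3) and the triangle inequality. ∎

Part (a) improves the constant in (1), and halves its exponent when $\beta=1$. It also shows that no bound of the form (1) can avoid an exponential constant. Part (b) indicates that the slope of the loss is the relevant quantity. We now make this precise on average over the observation.

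The first step compares joint laws, a device used for dimension reduction by Cui and Zahm (2021). We define the truncated surrogate error
$$E=\big\|\min\{\mathcal E_\zeta,\sqrt8\}\big\|_{L^2(\pi_0)}.$$

**Lemma 3.3 (Separation of errors).** For every weight, $|R-R_0|\le2d_{\rm H}(P,\widetilde P)\le E/\sqrt2$.

*Proof.* We have $R=d_{\rm H}(P,P_Y\otimes\widetilde p_\beta)$ and $R_0=d_{\rm H}(\widetilde P,\widetilde P_Y\otimes\widetilde p_\beta)$. The triangle inequality and contraction under marginalisation give
$$|R-R_0|\le d_{\rm H}(P,\widetilde P)+d_{\rm H}(P_Y,\widetilde P_Y)\le2d_{\rm H}(P,\widetilde P).$$
Finally, $d_{\rm H}^2(P,\widetilde P)=\int(1-e^{-\mathcal E_\zeta^2/8})\,d\pi_0\le E^2/8$. ∎

To analyse $R_0$, let $(\vartheta,Y)\sim\widetilde P$ and draw $\vartheta'$ from $\widetilde p(\cdot\mid Y)$, conditionally independently of $\vartheta$. The two parameters are exchangeable given $Y$, which is the Nishimori identity (see Zdeborová and Krzakala, 2016). We put
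$$U=\Phi(Y,\vartheta),\qquad U'=\Phi(Y,\vartheta'),\qquad V=U'-U,\qquad X=\frac{|V|}{h},\qquad W=\frac{|U-\nu|}{\sqrt d}.$$

**Lemma 3.4 (Concentration of the misfit).** Let Assumption 2 hold. Then $U$ and $U'$ are $\mathrm{Gamma}(\nu,1)$, $V$ is symmetric, and $\mathbb Ee^V=N$. For each $t_0\in(0,1)$ there is $K_1\ge1$, depending only on $t_0$, such that
$$\mathbb E\,e^{t|V|}\le2e\cdot\exp(K_1h^2t^2),\qquad0\le t\le t_0.\tag{4}$$
Every moment of $X$ and $W$ is bounded by a constant that depends only on its order.

*Proof.* The distributional claims follow from $2U\sim\chi^2_d$ and exchangeability. We have $e^V=f(\vartheta,Y)/f(\vartheta',Y)$ and $\int f^{-1}d\widetilde p=1$, so $\mathbb Ee^V=N$. Jensen's inequality gives
$$\log\mathbb Ee^{tV}\le tL\le1+t^2L^2 .$$
For any $t<1$ we also have
$$\log\mathbb Ee^{t(U-\nu)}=-\nu\big(t+\log(1-t)\big)\le\frac{\nu t^2}{2(1-t_+)}.$$
Apply Hölder's inequality to $e^{t(U'-\nu)}e^{-t(U-\nu)}$, with exponent $t_0^{-1/2}$ on the first factor. This gives $\log\mathbb Ee^{tV}\le K_1dt^2$ for $0\le t\le t_0$. The two bounds and symmetry yield (4). For the moments, take $t=1/(2h)$ in (4) and $t=\pm1/(2\sqrt d)$ in the last display. ∎

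**Assumption 3.** The weight is radial, $0\le\rho'\le2$, and $\rho'$ is $\kappa$-Lipschitz with $\kappa>0$. For some $\gamma\in(0,\frac12]$ there is $u_1>\nu$ such that
$$\rho'\ge\gamma\ \text{ on }[\nu,u_1]\qquad\text{and}\qquad\rho(u_1)-\rho(\nu)\ge L+\gamma/\kappa .$$

The last condition asks the loss to rise by somewhat more than $L$ before it flattens. Lemma 3.1 shows that a condition of this kind is needed.

**Theorem 3.5 (Hellinger expansion).** Let Assumptions 1–3 hold, and define
$$A^2=\tfrac18\,\mathbb E_{\widetilde P}\,\mathrm{Var}_{\widetilde p}\big[(1-\beta w^2)\Phi\big],\qquad \alpha=\min\{\sqrt d,L\}\,\big(|\rho'(d/2)-1|+\kappa\sqrt d\big).$$
Then $A\le K\alpha$ and
$$|R-A|\le\frac{E}{\sqrt2}+K_\gamma\,\alpha^2 .$$
In particular, $R\le\|\mathcal E_\zeta\|_{L^2(\pi_0)}/\sqrt2+K_\gamma\alpha$.

*Proof.* By Lemma 3.3 it suffices to prove $A\le K\alpha$ and $|R_0-A|\le K_\gamma\alpha^2$. The last assertion then follows because $R\le1$.

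*Step 1: moments.* Let $D=g(U')-g(U)$, so that $A^2=\mathbb ED^2/16$. Since $h\le\sqrt d$,
$$|D|\le|V|\big(|g'(\nu)|+\kappa|U-\nu|+\kappa|V|\big)\le\alpha X(1+W+X).\tag{5}$$
Lemma 3.4 gives $\mathbb ED^4\le K\alpha^4$, and hence $A\le K\alpha$. As $R_0\le1$, we may now assume that $\alpha$ is below a small constant depending on $\gamma$. Note that $\kappa\le\alpha$.

Define the events
$$B=\{W\le\alpha^{-1/2}\},\qquad F=B\cap\{X>\alpha^{-1/2}\}.$$
The sixteenth moments give $\mathbb P(B^c)+\mathbb P(F)\le K\alpha^8$. On $B$ we have
$$\kappa|U-\nu|\le\sqrt\alpha,\qquad |g'|\le2\sqrt\alpha\le\tfrac14\ \text{ between }U\text{ and }\nu.\tag{6}$$

*Step 2: tails.* We show that
$$\mathbb E[e^D;F]\le K_\gamma\alpha^4\tag{7}$$
by covering $F$ with three cases.

(i) Suppose $U'>u_1$. By (6) and Assumption 3,
$$D=V+\rho(U)-\rho(U')\le V+\frac{2\sqrt\alpha}{\kappa}-L-\frac\gamma\kappa\le V-L-\frac{\gamma}{2\kappa}.$$
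Since $\mathbb Ee^V\le e^L$, this case contributes at most $e^{-\gamma/(2\alpha)}$.

(ii) Suppose $V<-1/(4\kappa)$. We have $|g'|\le\frac12$ within distance $1/(4\kappa)$ of $U$, and $|g'|\le1$ everywhere. Hence $D\le-V-1/(8\kappa)$.

This case requires $U>1/(4\kappa)$, which by (6) forces $\kappa d\ge\frac14>\alpha$. If $h=\sqrt d$ then $\alpha\ge\kappa d$, so the case is empty unless $h=L$. In that event $L\le\alpha/\kappa$, and the contribution is at most $e^{L-1/(8\kappa)}\le e^{-1/(16\alpha)}$.

(iii) Suppose $U'\le u_1$ and $V\ge-1/(4\kappa)$. If $V\le0$, then $|D|\le|V|/2$. If $V>0$, then $g'\le1-\gamma$ on $[U,U']$ by (6) and Assumption 3. Together with (5), this gives
$$D\le\min\{(1-\gamma)|V|,\ 3\alpha X^2\}.$$
Let $K_1$ be the constant in (4) for $t_0=1-\gamma/2$, and put $M=4K_1/\gamma$.

If $X>Mh$, then $\gamma|V|/2\ge K_1h^2+\gamma/(4\sqrt\alpha)$. By (4) with $t=t_0$, this part contributes at most $2e\cdot e^{-\gamma/(4\sqrt\alpha)}$.

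For $0\le x\le Mh$, Markov's inequality and (4) with $t=x/(2Mh)$ give $\mathbb P(X>x)\le2e\cdot e^{-x^2/(4M)}$. Integrating yields
$$\mathbb E\big[e^{X^2/(8M)};X\le Mh\big]\le1+2e .$$
Once $3\alpha\le1/(16M)$, the part $\alpha^{-1/2}<X\le Mh$ therefore contributes at most $(1+2e)e^{-1/(16M\alpha)}$. This proves (7).

*Step 3: linearisation.* Let $r=e^{D/2}-1-D/2$. On $B\setminus F$, (5) gives $|D|\le3$, so $r^2\le KD^4$. On $F$ we use $r^2\le3(e^D+1+D^2)$, together with (7) and the Cauchy–Schwarz inequality. Hence
$$\mathbb E[r^2;B]\le K_\gamma\alpha^4.\tag{8}$$

Fix $(\vartheta,Y)$ and regard $D$, $r$ and $x=e^{D/2}-1$ as functions of $\vartheta'$ in $L^2(\widetilde p)$. Write $\|\cdot\|$ for the norm of this space and $x^\circ=x-\int x\,d\widetilde p$. Then
$$\sqrt2\,d_{\rm H}(\widetilde p,\widetilde p_\beta)=\Big\|\frac{1+x}{\|1+x\|}-1\Big\|.$$
The map $x\mapsto(1+x)/\|1+x\|$ has derivative $x\mapsto x^\circ$ at zero. Its second derivative is bounded by an absolute constant on $\|x\|\le\frac12$. Using the trivial bound $2+\|x\|$ outside this ball, we obtain
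$$\big|\sqrt2\,d_{\rm H}-\|x^\circ\|\big|\le K\min\{\|x\|,\|x\|^2\}\le K\big(\|D\|^2+\|r\|\big).$$
Since $x^\circ=D^\circ/2+r^\circ$, it follows that
$$\big|d_{\rm H}-\|D^\circ\|/\sqrt8\big|\le K\big(\|D\|^2+\|r\|\big).$$
We use this bound on $B$, and the bound $1+\|D\|$ on $B^c$. By Step 1 and (8), the left side has mean square at most $K_\gamma\alpha^4$. As $\|D^\circ\|^2=\mathrm{Var}_{\widetilde p}[g(\Phi)]$, the triangle inequality in $L^2(\widetilde P)$ gives $|R_0-A|\le K_\gamma\alpha^2$. ∎

Because the loss is bounded, these bounds also control the excess negative log posterior density at the true parameter. The proof uses a truncation in the manner of Wong and Shen (1995).

**Corollary 3.6 (Logarithmic score).** Let Assumption 1 hold and let $R>0$. Define $N^\dagger$ like $N$, with $\mathcal G$ in place of $\widetilde{\mathcal G}$. Then
$$\mathbb E_P\,\mathrm{KL}(p\,\|\,\widetilde p_\beta)\le R^2\big(7+3c+3\log N^\dagger+6\log(1/R)\big).$$

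*Proof.* Assume $N^\dagger<\infty$. Let $Q=P_Y\otimes\widetilde p_\beta$ and $r=dP/dQ$. Since $d\widetilde p_\beta/d\pi_0\ge e^{-c}$, we have $\int r^2dQ\le e^cN^\dagger$. The elementary inequality $r\log r-r+1\le(2+\log_+r)(\sqrt r-1)^2$, used for $r\le t$, gives for $t\ge e$
$$r\log r-r+1\le(2+\log t)(\sqrt r-1)^2+r^2\,\frac{\log t}{t}.$$
Integrate against $Q$ and take $t=e^{1+c}N^\dagger/R^2$. ∎

Thus a gross surrogate failure on a set of small prior mass does little harm, whatever its size. The unweighted posterior lacks this property. If $\mathcal G=0$ and $\widetilde{\mathcal G}=re_1\mathbf 1_S$ with $0<\pi_0(S)<1$, then $E^2\le8\pi_0(S)$, while $\mathbb E_P\,\mathrm{KL}(p\,\|\,\widetilde p)\to\infty$ as $r\to\infty$.

**Transfer to design choices.** For the marginal Gaussian process surrogate with whitened predictive covariance $\Sigma(\vartheta)$, the misfit $\Phi$ uses the covariance $\mathrm{Id}+\Sigma(\vartheta)$. Suppose
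$$J=\int\big(\det(\mathrm{Id}+\Sigma)^{1/2}-1\big)\,d\pi_0<\infty,$$
and define $\widetilde P\propto e^{-\Phi}\,dy\,\pi_0(d\vartheta)$. Then $2\Phi\sim\chi_d^2$ under $\widetilde P$, so the proofs of Lemma 3.4 and Theorem 3.5 apply unchanged. By (3) and the inequality $(\sqrt a-\sqrt b)^2\le a-b$ for $a\ge b$, the new $\widetilde P$ is within Hellinger distance $\sqrt J$ of the old one. Theorem 3.5 therefore holds with $E/\sqrt2+2\sqrt J$ in place of $E/\sqrt2$.

If the observation has another law $\pi^\dagger$, the triangle inequality of Lemma 3.3 shows that $R$ changes by at most $2d_{\rm H}(\pi^\dagger,P_Y)$.

### 3.3 Matching lower bounds

To show that the rate $\alpha$ is attained, we construct a posterior with two components whose misfits differ by order $h$. The prior is modelled on the hard alternatives of Gaussian signal detection (Ingster and Suslina, 2003). For $j\in\{0,4\}$ let
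$$I_j=\big[\nu+j\sqrt d,\ \nu+(j+2)\sqrt d\big].$$

**Lemma 3.7 (A hard problem).** For every $d$ and $L\ge1$ there is a problem satisfying Assumption 2 with the following property. If $\rho\in C^1$ and $|\rho'-1|\ge\mu$ throughout $I_0$ or throughout $I_4$, then $R_0\ge k\min\{1,h\mu\}$.

*Proof.* Let $m=\lfloor h^2\rfloor$ and $\tau=1/(2\sqrt m)$. Let $x=\widetilde{\mathcal G}(\vartheta)$ have law
$$\tfrac12\delta_0+\tfrac12\mathcal N(0,\tau\,\mathrm{Id}_m)$$
on the first $m$ coordinates. A Gaussian integral gives $N=(1+\tau)^m$ for the second component. By Lemma 2.1, the mixture has $N\le1+e^{L/2}\le e^L$.

Let $I_j$ be the interval in the hypothesis. Write $y_1$ for the first $m$ coordinates of $y$, and set $S_1=\|y_1\|^2/2$ and $S=\|y\|^2/2$. We claim that the event
$$0\le S_1-m/2\le6\sqrt m,\qquad (j+1)\sqrt d\le S-\nu\le(j+2)\sqrt d\tag{9}$$
has probability at least $k$. Condition on $x=0$, and put $t=\sqrt d/(\sqrt m+\sqrt{d-m})\in[2^{-1/2},1]$. The event occurs if the independent variables
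$$\frac{S_1-m/2}{\sqrt m}\qquad\text{and}\qquad\frac{S-S_1-(d-m)/2}{\sqrt{d-m}}$$
both lie in $[t(j+1),t(j+2)]\subset[0,6]$. The second variable is omitted if $d=m$. Each probability is bounded below uniformly, by the central limit theorem and positivity of the Gamma densities.

Fix $y$ satisfying (9), and put $b=\tau/(1+\tau)$. The posterior log odds of the Gaussian component equal $bS_1-\frac m2\log(1+\tau)\in[-\frac18,3]$. Both components therefore have posterior mass at least $k$.

At the atom, $\Phi=S$. On the Gaussian component, $x=by_1+\sqrt b\,\xi$ with $\xi\sim\mathcal N(0,\mathrm{Id}_m)$, and
$$S-\Phi=(2b-b^2)S_1+\sqrt b\,(1-b)\langle\xi,y_1\rangle-\tfrac b2\|\xi\|^2 .$$
As $m\to\infty$, $(S-\Phi)/\sqrt m\to\frac14$ in probability, uniformly over (9). For fixed $m$, the law of $S-\Phi$ has support $(-\infty,S_1]$ and depends continuously on $y_1$ in total variation. Here $y_1$ ranges over a compact set and $S_1\ge m/2$. Hence, for all $m$, the set
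$$\{\sqrt m/8\le S-\Phi\le\sqrt m\}$$
has posterior mass at least $k$.

On this set both $\Phi$ and $S$ lie in $I_j$, so $|g(\Phi)-g(S)|\ge\Delta:=\mu\sqrt m/8$. Consequently $|\log(d\widetilde p_\beta/d\widetilde p)|\ge\Delta/2$ either at the atom or throughout this set. Thus $d_{\rm H}^2\ge k(1-e^{-\Delta/4})^2$ on the event (9). ∎

For the IMQ weight, let $\mathcal R$ be the supremum of $R$ over all problems in dimension $d$ with $\log N\le L$ and $\|\mathcal E_\zeta\|_{L^2(\pi_0)}\le\zeta$. By (2) we may take $\kappa=4/s$, which gives
$$\alpha=\min\{\sqrt d,L\}\left(\Big|\frac{\beta}{(1+d/q^2)^2}-1\Big|+\frac{8\sqrt d}{q^2}\right).\tag{10}$$

**Theorem 3.8 (Sharp rate for the IMQ weight).** Let $0<\beta\le2$, $q>0$, $L\ge1$ and $\zeta\ge0$.

(a) We always have $\mathcal R\ge k\min\{1,\zeta+\alpha\}$.

(b) If $L\le(1-a)\beta q^2/2$ with $a\in(0,\frac12]$, then $\mathcal R\le\min\{1,\ \zeta/\sqrt2+K_a\alpha\}$.

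(c) If $L\ge\beta q^2/2$, then $\mathcal R\ge1/\sqrt8$.

*Proof.* Part (c) is Lemma 3.1 with $\mathcal G=\widetilde{\mathcal G}$. For the other parts, note from (2) that
$$\rho'(\nu)\ge\tfrac12\quad\text{implies}\quad\beta\ge\tfrac12\ \text{ and }\ \nu\le s.\tag{11}$$

(a) First take the problem of Lemma 3.7 with $\mathcal G=\widetilde{\mathcal G}$. If $\rho'(\nu)<\frac12$, the lemma applies with $\mu=\frac12$, because $\rho'$ is decreasing.

Otherwise (11) gives $\nu+6\sqrt d\le13s$, so $-\rho''\ge k\kappa$ on $[\nu,\nu+6\sqrt d]$. Let $u_*=\nu+3\sqrt d$. Choose $I_4$ if $\rho'(u_*)\le1$, and $I_0$ otherwise. On the chosen interval,
$$|\rho'-1|\ge|\rho'(u_*)-1|+k\kappa\sqrt d .$$
Since $|\rho'(\nu)-\rho'(u_*)|\le3\kappa\sqrt d$, the right side is at least $k\alpha/h$. In both cases $R\ge k\min\{1,\alpha\}$.

Next let $\vartheta=\pm1$ be equally likely, let $\widetilde{\mathcal G}=0$, and put $z=\min\{1,\zeta\}$. Compare the true operators $\mathcal G=0$ and $\mathcal G=z\vartheta e_1$. Their posterior log odds are $0$ and $2zY_1$, so the two posteriors are at distance at least $kz$ on $\{1\le Y_1\le2\}$. Both densities of $Y$ are at least $e^{-1/2}$ times the standard Gaussian density. Since $\widetilde p_\beta$ is the same in both problems, one of them has $R\ge kz$.

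(b) We may assume $\alpha\le a/4$, so that (11) applies. If $h=\sqrt d$, then $\rho(\nu)\le c\nu/s\le\alpha c$. If $h=L$, then $L\le\alpha/\kappa\le\alpha c$ and $\rho(\nu)\le c/2$. In both cases
$$\rho(\nu)+L\le(1-\tfrac34a)\,c .$$
Take $u_1=s(4/a-1)>\nu$. Then $\rho(u_1)=(1-a/4)c$ and $\rho'(u_1)\ge a^2/32$. Moreover,
$$\rho(u_1)-\rho(\nu)-L\ge ac/2\ge a/\kappa .$$
Assumption 3 therefore holds with $\gamma=a^2/32$, and Theorem 3.5 applies. ∎

**Remark 1.** The argument for the term $\zeta$ applies to any procedure that uses only $(\pi_0,\widetilde{\mathcal G},Y)$. No weight can improve the order of this term in the worst case.

## 4 Weight design and parameter tuning

Reimann et al. (2026a) name the design of dynamic weights as a follow-up question. We address it by finding the best robustness compatible with accuracy $\varepsilon$.

For a class of pairs $(\beta,w)$ satisfying Assumption 1, let $c^*$ be the infimum of all $c$ with the following property. For every problem in dimension $d$ with $\log N\le L$, some member of the class has robustness constant at most $c$ and $R_0\le\varepsilon$. By Lemma 3.3, that member has $R\le\varepsilon+E/\sqrt2$ for every true forward operator.

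**Theorem 4.1 (Cost of robustness).** There is an absolute $\varepsilon_0>0$ such that the following holds for all $d\ge1$, $L\ge1$ and $0<\varepsilon\le\varepsilon_0$, with $\lambda=\log(1/\varepsilon)$.

| | Class of weights | Optimal robustness constant |
|---|---|---|
| 1 | all weights | $L+2\lambda-\log8\le c^*\le L+4\lambda$ |
| 2 | radial, non-decreasing loss $\rho$ | $c^*\asymp L+\lambda+\sqrt{d\lambda}$ |
| 3 | radial, non-increasing weight $w$ | $c^*\asymp L+\lambda+d$ |
| 4 | IMQ, $0<\beta\le2$ | $c^*\asymp L+d+\min\{\sqrt d,L\}\sqrt d/\varepsilon$ |
| 5 | IMQ, $\beta=1$ | $c^*\asymp L+\min\{\sqrt d,L\}\,d/\varepsilon$ |

The upper bounds in rows 1–3 clip a likelihood, an idea that goes back to Huber (1965). Row 1 adapts the clipping used for locally private sampling by Park et al. (2024) and Ghoukasian et al. (2025). Rows 2–5 quantify the further cost of weights that see only the residual.

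*Proof. Upper bounds in rows 1–3.* Take $\beta=1$ and, for $0\le u_-<u_+$,
$$\Psi=\min\{\max\{\Phi,u_-\},u_+\}-u_- .\tag{12}$$
Then $0\le\Psi\le\min\{\Phi,u_+-u_-\}$. To make the weight strictly positive, replace $\Psi$ by $\max\{\Psi,\min\{\Phi,\iota\}\}$. This changes $\Psi$ by at most $\iota$, which is harmless for small $\iota$ because the bounds below have slack.

The function $e^{-\Psi}$ is proportional to $f$ clipped to $[a,b]$, where $a=e^{-u_+}/\widetilde Z$ and $b=e^{-u_-}/\widetilde Z$. By (3),
$$d_{\rm H}^2(\widetilde p,\widetilde p_\beta)\le a+\int\big(\sqrt f-\sqrt b\big)_+^2\,d\pi_0.\tag{13}$$

For row 1, put $c=L+4\lambda$ and
$$u_+=\log\frac{4}{\varepsilon^2\widetilde Z(y)},\qquad u_-=(u_+-c)_+ .$$
Then $a=\varepsilon^2/4$. If $u_-=0$, the integral in (13) vanishes. Otherwise $b=ae^c$, and we use $(\sqrt f-\sqrt b)_+^2\le f^2/(16b)$. Hence $R_0^2\le a+e^{L-c}/(16a)=\varepsilon^2/2$.

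For rows 2 and 3, we use Lemma 1 of Laurent and Massart (2000) in the form
$$\mathbb P\big(U>\nu+\sqrt{dx}+x\big)\le e^{-x},\qquad\mathbb P\big(U<\nu-\sqrt{dx}\big)\le e^{-x}.$$
Put $x=\log(4/\varepsilon^2)$, $t=\nu+\sqrt{dx}+x$ and $u_+=t+L+x$. Take $u_-=(\nu-\sqrt{dx})_+$ for row 2, and $u_-=0$ for row 3. The integral in (13) is at most $\widetilde p(\Phi<u_-)$, and $a=e^{U-u_+}f(\vartheta,Y)$. Using $d_{\rm H}\le1$ when $U>t$, we get
$$R_0^2\le\mathbb P(U>t)+Ne^{t-u_+}+\mathbb P(U<u_-)\le\tfrac34\varepsilon^2 .$$
In each row, $u_+-u_-$ is at most a constant times the stated order.

*Lower bounds in rows 1–3.* Lemma 3.1 gives $c^*\ge L+2\lambda-\log8$ for every class. This also settles rows 2 and 3 when $d\le4\lambda$. We may thus assume $d>4\lambda$, so that $d$ is large if $\varepsilon_0$ is small.

Let $\widetilde{\mathcal G}$ take the values $0$ and $e_1$ with equal probability, so that $N\le2$. Suppose $R_0\le\varepsilon$. Call $u\in[\nu,2\nu]$ *flat* if
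$$\rho(u+v)-\rho(u)\le\tfrac12\quad\text{for all }v\in[1,2].$$
Condition on $\widetilde{\mathcal G}(\vartheta)=0$. The two misfits are $U$ and $U+v$, where $v=\frac12-Y_1$. Given $U=u\in[\nu,2\nu]$, the observation is uniform on a sphere with radius between $\sqrt d$ and $\sqrt{2d}$. Its first coordinate is then approximately $\mathcal N(0,2u/d)$, uniformly in $u$, so $v\in[1,2]$ with probability at least $k$.

If in addition $u$ is flat, the posterior log odds are at least $1$ under $\widetilde p$ and at most $\frac12$ under $\widetilde p_\beta$. Hence every Borel set $\mathcal B$ of flat points satisfies
$$\mathbb P(U\in\mathcal B)\le K\varepsilon^2.\tag{14}$$

In row 3, $\rho(u)/u$ is non-increasing, so $\rho(u+v)-\rho(u)\le vc/u$. If $c\le d/8$, every point of $[\nu,2\nu]$ is flat. This contradicts (14) for small $\varepsilon_0$.

In row 2, let $I=[\nu,\nu+\sqrt{d\lambda}]\subset[\nu,2\nu]$. By Stirling's formula and $\log(1+x)\ge x-x^2/2$, the density of $U$ at $\nu+t$ is at least $kd^{-1/2}e^{-t^2/d}$ for $0\le t\le\nu$. It is therefore at least $k\varepsilon/\sqrt d$ on $I$. By (14), the flat points of $I$ have Lebesgue measure at most $K\varepsilon\sqrt d\le|I|/2$. As $\rho$ is non-decreasing with values in $[0,c]$,
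$$2c\ge\int_0^\infty\big(\rho(u+2)-\rho(u)\big)\,du\ge\frac{|I|}{4}=\frac{\sqrt{d\lambda}}{4}.$$

*Rows 4 and 5.* Row 3 gives $c^*\ge k(L+d)$. On the problem of Lemma 3.7, the proof of Theorem 3.8(a) shows that $R_0\le\varepsilon$ forces $\alpha\le K\varepsilon$. By (10) and (11), we then have $\beta\ge\frac12$ and $q^2\ge kh\sqrt d/\varepsilon$. If $\beta=1$, then $|\rho'(\nu)-1|\asymp\min\{1,d/q^2\}$, which forces $q^2\ge khd/\varepsilon$.

The upper bounds follow from Theorem 3.8(b) with $a=\frac12$. For row 4, take
$$q^2=K\big(L+d+h\sqrt d/\varepsilon\big),\qquad\beta=(1+d/q^2)^2 ,$$
with $K$ large enough that $\beta\le2$. For row 5, take $q^2=K(L+hd/\varepsilon)$. ∎

**Parameter tuning.** The decomposition of (1) suggests tuning so that $\beta w^2\approx1$. Theorem 3.8 shows that the relevant condition is $\beta w^4\approx1$ at the typical residual $\mathcal E^2=d$. The two conditions lead to different results for $\beta=2$.

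- The heuristic choice $q^2=d$, used in Reimann et al. (2026a,b), has $\beta w^2=1$ and $\beta w^4=\frac12$ at the typical residual. Its worst-case error is at least an absolute constant in every dimension, even for an exact surrogate.
- The choice $q^2=(1+\sqrt2)d$ has $\beta w^2=\sqrt2$ and $\beta w^4=1$ there. For $L\le\sqrt d$ it gives $\mathcal R\asymp\min\{1,\zeta+L/\sqrt d\}$.

In growing dimension, $\beta w^2\to1$ at the typical residual is thus neither necessary nor sufficient for consistency.

## 5 Discussion, challenges and conclusion

On average over the data, the cost of robustness is governed by the information $L$. For Lipschitz surrogates on a bounded domain, with fixed dimensions and fixed accuracy, a robustness constant of order $\log(1/\sigma)$ suffices. The bound (1) requires order $\sigma^{-2}$. The surrogate error is not amplified by the weighting.

The choice of weight also matters. The IMQ weight needs a robustness constant proportional to $1/\varepsilon$, while the clipped loss (12) needs only $\log(1/\varepsilon)$. The clipped losses in rows 2 and 3 require just $d$, $\varepsilon$ and a bound $L$. Row 1 removes the dependence on $d$ but requires the surrogate evidence.

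There are several limitations. The averaged results draw the true parameter from the prior. The lower bounds are worst-case statements, and for a particular problem the quantity $A$ in Theorem 3.5 may be much smaller than $\alpha$. The constant in Theorem 3.8(b) deteriorates as $\beta q^2$ approaches $2L$, and we do not describe the transition window. Static weights are covered only by Lemmas 3.1 and 3.3, Proposition 3.2(a) and Corollary 3.6, under the assumptions stated there.
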